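# On recycle structure and the data needed for predictive control with partially-connected neural network models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural network (RNN) models that follow the process flowsheet have been observed to outperform fully-connected ones in model predictive control (MPC), but existing generalization bounds do not say how much data the structure saves. We study this question for discrete-time processes with $n$ measured states and an unknown additive nonlinearity.

Suppose that the process is fully actuated, the nonlinearity has Lipschitz gain $L>2$, and noise-free experiments can be run from any state. Then the number of experiments needed to settle in polynomial time lies between $(L/2)^\kappa$ and $(64L)^\kappa$, up to polynomial factors. Here $\kappa$ is the value of a linear program over circulating flows in the flowsheet. The upper bound is attained by Lyapunov-based MPC with any partially-connected model of gain $L$ that fits suitably drawn i.i.d. data. The lower bound holds for every deterministic scheme, including those that learn online. For $n$ scalar units in series, $\kappa=1$. Recycling the last $\tau\ge1$ units gives $\kappa=\sqrt{\tau n}+O(\tau)$, and full connectivity gives $\kappa=n$. Yet the last unit is equally hard to predict in all three cases.

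We extend the bounds to unequal gains and bounded noise. For nonlinearities with $s\ge2$ bounded derivatives and small noise, we also find the exact exponent. Finally, for every convex, symmetric, translation-invariant class of uniformly Lipschitz models, we bound the best closed-loop deviation of a fully actuated process above and below by iterating local generalization errors.

*Keywords:* Generalization error; Partially-connected RNN; Model predictive control; Sample complexity; Recycle; Nonlinear systems

## 1. Introduction

Neural network models are attractive for MPC when a first-principles model is incomplete, and their main cost is data. The flowsheet of a plant is usually known even when its kinetics are not. Partially-connected RNNs use this knowledge by omitting links that the flowsheet rules out, and they have given better closed-loop behavior than dense networks in simulations (Wu et al., 2020; Alhajeri et al., 2022).

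The supporting theory has two steps. First, the generalization error is bounded (Chen et al., 2020; Wu et al., 2021). Then Lyapunov-based MPC (LMPC) is shown to be stabilizing if the modeling error is small throughout the operating region (Wu et al., 2019). Alhajeri et al. (2023), the starting point of this work, ask how network structure enters. They argue that deleting links reduces the weight norms in a Rademacher bound, and they demonstrate the benefit on two reactors in series. A comparison of two upper bounds, however, cannot show how much data a given structure requires.

Other analyses of nonparametric control require data that cover the relevant region, or relate performance to local data density (Milanese and Novara, 2004; Manzano et al., 2020; Lederer et al., 2020). Covering is exponential in the state dimension, as is the spatial guarantee of Koochakzadeh and Makin (2026). Factored models replace that dimension by the largest number of variables affecting one state (Kearns and Koller, 1999). This gives no improvement for units in series, since the last unit depends on all the others. Compositional designs give sufficient conditions for networks (e.g., Zaker et al., 2026).

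On the side of lower bounds, Tsiamis et al. (2022) treat linear systems. The closest setting to ours is that of Xie and Guo (2000), extended to networks by Li and Shi (2017) and to vector states by Liu (2026). These works study the largest Lipschitz gain that online feedback can tolerate, rather than the data needed at a given gain.

In this work, we determine the exponent of the data requirement for every flowsheet, for fully actuated discrete-time processes with Lipschitz or smooth additive uncertainty. To our knowledge, no such characterization was available. The mechanism is that feedback shrinks the range of some variables, which makes the units that read them cheaper to learn. Recycle limits this effect, because the variables on a loop cannot all be small relative to one another.

Sections 2 and 3 describe the systems and models. Section 4 relates generalization error to closed-loop deviation, defines the exponents, and proves lower bounds for arbitrary actuation. Section 5 gives the matching controllers. Section 6 evaluates the results for units in series with and without recycle.

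## 2. Preliminaries

### 2.1. Notation

Throughout, $\|\cdot\|$ is the maximum norm, $y_+=\max\{y,0\}$, and $\mathbf 1$ is the all-ones vector. Vector inequalities are componentwise. For $r\ge0$, let $B(r)=\{x:|x_j|\le r_j\text{ for all }j\}$. The uniform distribution on a box is a point mass in any coordinate of zero width. For $Q>0$, the vector $Q^b$ has entries $Q^{b_j}$. Empty products equal 1.

### 2.2. Class of systems

We consider the transition from one sampling instant to the next:

$$x(t+1)=F(x(t),u(t))+f(x(t))+w(t),\qquad \|x(0)\|\le1,\quad \|w(t)\|\le\bar w\le1. \tag{1}$$

The state $x\in\mathbb R^n$ is measured, and the input $u$ lies in a set $U$. The first-principles part $F$ is known. Each component $f_i$ of the unknown part belongs to a known class $\mathcal H_i$.

The *flowsheet* $G=(P_1,\dots,P_n)$ specifies that $f_i$ depends only on the $x_j$ with $j\in P_i$. We call these the *parents* of $i$, and we allow $i\in P_i$.

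An *experiment* starts the process at a chosen state $z$ and observes one transition. It therefore returns a label $y=f(z)+w$ with $\|w\|\le\bar w$.

**Definition 1.** A *scheme* performs $m\ge1$ experiments, choosing each from the earlier results. It then chooses each $u(t)$ from those results and $x(0),\dots,x(t)$. Schemes are deterministic unless stated otherwise. A scheme *achieves* $(\varepsilon,T)$, where $T\ge1$, if $\|x(T)\|<\varepsilon$ for every admissible $f$, initial state and noise realization.

This definition allows active experiment design, online retraining and model-free control. A random design that works for all plants simultaneously with positive probability also yields a deterministic scheme.

### 2.3. Stabilizability assumption

The process is *fully actuated* if $F(x,\cdot)$ maps $U$ onto $\mathbb R^n$ for every $x$. Our LMPC result needs only the following weaker condition. It uses a max-type Lyapunov function, as in small-gain theory (Dashkovskiy et al., 2010).

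**Assumption 1.** There are known $r\ge\mathbf 1$ and $\lambda\in[0,1)$ with the following property. For $V(x)=\max_i|x_i|/r_i$, every $x\in\Omega_1=\{V\le1\}$ admits $u\in U$ such that

$$V(F(x,u)+f(x))\le\lambda V(x).$$

Under full actuation this holds with $\lambda=0$ for every $r\ge\mathbf 1$. The lower bounds require no assumption on $F$ or $U$.

## 3. Recurrent neural networks (RNNs)

The predictive model is the recurrence $\tilde x^+=F(\tilde x,u)+\hat f(\tilde x)$. It is *partially connected according to $G$* if the network computing $\hat f_i$ reads only the parents of $i$. We use two main hypothesis classes.

**Lipschitz models.** Let $\mathbf L=(L_{ij})$ be a nonnegative matrix with $L_{ij}>0$ exactly when $j\in P_i$. The class $\mathrm{Lip}(\mathbf L)$ consists of the maps satisfying

$$|f_i(x)-f_i(x')|\le d_i(x,x'):=\max_jL_{ij}|x_j-x'_j|. \tag{2}$$

We write $\mathrm{Lip}(G,L)$ if all nonzero gains equal $L$.

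**Smooth models.** For an integer $s\ge2$ and $L\ge1$, the class $\mathcal C^s(G,L)$ consists of the $C^s$ maps with flowsheet $G$ such that $|\partial^\alpha f_i|\le L^{|\alpha|}$ for $0\le|\alpha|\le s$.

A model *fits* the data $(z_l,y_l)$ if $\hat f_i\in\mathcal H_i$ for every $i$ and $\|\hat f(z_l)-y_l\|\le\bar w$ for every $l$. In $\mathrm{Lip}(\mathbf L)$, a fitting partially-connected ReLU network always exists, namely the extension of McShane (1934):

$$\hat f_i(x)=\min_l\{y_{l,i}+\bar w+d_i(x,z_l)\}.$$

Indeed, this function satisfies Eq. (2), is at least $f_i$ everywhere, and is at most $y_{l,i}+\bar w$ at $z_l$.

For a fully actuated process, the *cancelling controller* chooses $u$ with $F(x,u)+\hat f(x)=0$. This is one-step MPC with a pure state cost, and its closed loop is

$$x(t+1)=f(x(t))-\hat f(x(t))+w(t). \tag{3}$$

## 4. Generalization error and data requirements

### 4.1. General considerations

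We first identify the notion of generalization error that governs the closed loop. In this subsection, $\bar w>0$.

**Assumption 2.** Each $\mathcal H_i$ is nonempty, convex, and closed under $g\mapsto-g$ and $g\mapsto g(\cdot-v)$ for all $v\in\mathbb R^n$. Its members are $L_0$-Lipschitz, where $L_0\ge1$.

Both classes of Section 3 satisfy this assumption. So do the tanh or ReLU networks $\sum_lv_l\sigma(\omega_l^Tx+\beta_l)$ of arbitrary width, with free biases, $\omega_l$ supported on $P_i$, and $\sum_l|v_l|\|\omega_l\|_1\le L_0$.

**Definition 2.** For a finite nonempty set $S\subset\mathbb R^n$, let

$$R_i(S,x)=\sup\{g(x):g\in\mathcal H_i,\ |g|\le\bar w\text{ on }S\}.$$

The *local generalization error* of component $i$ on the box $B(r)$ is

$$E_i(m,r)=\inf_{1\le|S|\le m}\ \sup_{x\in B(r)}R_i(S,x).$$

This is the usual quantity of optimal recovery (Micchelli and Rivlin, 1977). No estimator has a smaller worst-case error, because zero labels are consistent with both $g$ and $-g$. Conversely, if $\hat f$ fits data taken at $S$, then $\pm(f_i-\hat f_i)/2$ are admissible in the supremum, so

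$$|f_i(x)-\hat f_i(x)|\le2R_i(S,x). \tag{4}$$

The function $R_i(S,\cdot)$ is nonnegative and $L_0$-Lipschitz. It does not increase when $S$ grows, and $R_i(S+v,x+v)=R_i(S,x)$.

The next lemma finds a single state at which all components are poorly known, wherever the controller centers the process. The proof uses covering by random translates, an idea going back to Rogers (1957).

**Lemma 1.** Let Assumption 2 hold, $1\le|S|\le m$, and $q>0$. Let $J\ge3n^2\ln(1+L_0\|q\|/\bar w)$ be an integer. Then every box $\bar x+B(nq)$ contains a point $x$ with

$$R_i(S,x)\ge E_i(Jm,q)-\bar w\qquad\text{for all }i.$$

**Proof.** Let $A_i$ be the open set on which the $i$th inequality fails. It suffices to show that $A_i$ occupies less than a fraction $1/n$ of the box. Suppose otherwise.

Draw $v$ uniformly from $-\bar x+B((n+1)q)$. For $y\in B(q)$, the point $y-v$ is uniform on a box containing $\bar x+B(nq)$. Hence

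$$\mathbb P(y-v\in A_i)\ge\frac1n\Big(\frac n{n+1}\Big)^n>\frac1{3n}.$$

Take a $(\bar w/L_0)$-net $Y$ of $B(q)$ with at most $(1+L_0\|q\|/\bar w)^n$ points, and draw $v_1,\dots,v_J$ independently. The probability that some $y\in Y$ has $y-v_l\notin A_i$ for all $l$ is less than $|Y|e^{-J/(3n)}\le1$.

Thus, for some choice of translates, $S'=\bigcup_l(S+v_l)$ satisfies $R_i(S',y)<E_i(Jm,q)-\bar w$ on the finite set $Y$. By Lipschitz continuity, $\sup_{B(q)}R_i(S',\cdot)<E_i(Jm,q)$. This is impossible because $|S'|\le Jm$. □

**Theorem 1.** Let Assumption 2 hold and $\bar w>0$. Put $\Phi_m(r)_i=E_i(m,r)+\bar w$ and $J=\lceil3n^2\ln(1+L_0^T/\bar w)\rceil$. Define

$$r(0)=\mathbf 1,\qquad r(t+1)=3\,\Phi_m(r(t)), \tag{5a}$$

$$q(0)=\mathbf 1/n,\qquad q(t+1)=\frac{\Phi_{J(m+T)}(q(t))}{3nT}. \tag{5b}$$

(a) Suppose that the process is fully actuated. There is a fixed set of at most $nTm$ experiments such that the cancelling controller of every fitting model gives $x(t)\in B(r(t))$ for $t\le T$.

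(b) For any $F$ and any scheme with $m$ experiments, some admissible plant, initial state and noise give $|x_i(T)|\ge nq_i(T)$ for all $i$.

**Proof.** (a) For each $i$ and $t<T$, choose at most $m$ points for which $R_i\le E_i(m,r(t))+\bar w$ on $B(r(t))$, and take the union. If $x(t)\in B(r(t))$, Eqs. (3) and (4) give

$$|x_i(t+1)|\le2E_i(m,r(t))+3\bar w\le r_i(t+1).$$

(b) Taking $S=\{0\}$ shows that $\|\Phi_{m'}(q)\|\le2+L_0\|q\|$ for every $m'$. Hence $\|q(t)\|\le L_0^t$, and $J$ is large enough for Lemma 1 at every $t<T$.

Answer every experiment with the label 0. Let $S_t$ consist of the experimental states and $x(0),\dots,x(t-1)$. We construct states $x(t)\in\bar x(t)+B(nq(t))$, starting from $\bar x(0)=0$.

For $t<T$, choose $x(t)$ by Lemma 1 applied to $S_t$, and abbreviate $E_i=E_i(J(m+T),q(t))$. There are $g_i^t\in\mathcal H_i$ with

$$|g_i^t|\le\bar w\text{ on }S_t,\qquad g_i^t(x(t))\ge(E_i-2\bar w)_+.$$

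The scheme now determines $u(t)$. With the coefficients $\theta_i^l$, $l<t$, already chosen, set

$$\bar x_i(t+1)=F_i(x(t),u(t))+\frac1T\sum_{l<t}\theta_i^lg_i^l(x(t)).$$

Since $(E_i-2\bar w)_++\bar w\ge(E_i+\bar w)/3$, any choice of $x(t+1)$ in the next box can be written as

$$x_i(t+1)=\bar x_i(t+1)+\frac{\theta_i^t}{T}\big(g_i^t(x(t))+\bar w\big),\qquad|\theta_i^t|\le1.$$

This defines $\theta_i^t$. At time $T$, choose a corner of the box with $|x_i(T)|\ge nq_i(T)$ for all $i$.

Finally, let $f_i=T^{-1}\sum_{t<T}\theta_i^tg_i^t\in\mathcal H_i$. Then $|f_i|\le\bar w$ on $S_0$, so the zero labels were admissible. The constructed trajectory satisfies Eq. (1) with

$$w_i(t)=\frac1T\Big(\theta_i^t\bar w-\sum_{t<l<T}\theta_i^lg_i^l(x(t))\Big).$$

Because $x(t)\in S_l$ for $l>t$, we have $|w_i(t)|\le\bar w$. □

**Remark 1.** The two recursions differ by polynomial factors in the sample size, the initial box, and the gain applied at each step. Part (b) gives a converse to the usual condition of small modeling error. If $\Phi_{J(m+T)}(q)\ge3nTq$ for some $0\le q\le\mathbf 1/n$, then $q(t)\ge q$ for all $t$ by monotonicity, and no scheme can remove this deviation by time $T$.

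### 4.2. The recycle number of a flowsheet

To learn a Lipschitz component to accuracy $r_i$ on $B(r)$, one must resolve about $L_{ij}r_j/r_i$ values of each parent $j$. This suggests the following quantities.

**Definition 3.** For $r\ge0$ with $r_i>0$, and for $1<\Gamma\le\infty$, let

$$M_i(\mathbf L,r)=\prod_{j\in P_i}\max\Big\{1,\frac{L_{ij}r_j}{r_i}\Big\},\qquad M(\mathbf L,\Gamma)=\inf_{\mathbf 1\le r\le\Gamma\mathbf 1}\max_iM_i(\mathbf L,r). \tag{6}$$

For equal gains $L>1$, substituting $r=L^a$ gives $M(\mathbf L,L^h)=L^{\kappa_h}$, where

$$\kappa_h=\inf_{0\le a\le h\mathbf 1}\max_ic_i(a),\qquad c_i(a)=\sum_{j\in P_i}(1+a_j-a_i)_+. \tag{7}$$

We call $\kappa=\kappa_\infty$ the *recycle number* of $G$. Its counterpart for smooth models is

$$\kappa^{(s)}=\sup_{0\ne b\in[0,1]^n}\ \min_{i:\,b_i>0}\ \sum_{j\in P_i}\frac{(sb_j-b_i)_+}{s-1}. \tag{8}$$

The next lemma is a Collatz–Wielandt type duality (cf. Gaubert and Gunawardena, 2004). It produces amplitudes at which every variable above the noise level is expensive to learn.

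**Lemma 2.** Let $0\le\bar w<\varepsilon$ and $M=M(\mathbf L,\varepsilon/\bar w)$, with $\varepsilon/0=\infty$. There is $\rho\in[\bar w,\varepsilon]^n$ such that $\|\rho\|=\varepsilon$ and $M_i(\mathbf L,\rho)\ge M$ whenever $\rho_i>\bar w$.

**Proof.** First let $\bar w>0$ and $M'<M$. Consider the vectors $\rho\in[\bar w,\varepsilon]^n$ such that, for each $i$, either $\rho_i=\bar w$ or $M_i(\mathbf L,\rho)\ge M'$. They form a nonempty compact set. Choose one with the largest coordinate sum.

The $M_i$ are invariant under a common scaling of $\rho$, so some $i$ has $M_i(\mathbf L,\rho)\ge M$. Slightly increasing $\rho_i$ preserves $M_i\ge M'$ and does not decrease any other $M_j$. Maximality therefore forces $\rho_i=\varepsilon$. Now let $M'\uparrow M$ and take a limit point.

For $\bar w=0$, apply this result with noise levels decreasing to zero and again take a limit point. The conclusion follows because $M(\mathbf L,\Gamma)\ge M(\mathbf L,\infty)$ and $M_i$ is continuous wherever $\rho_i>0$. □

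The *core number* $k$ of $G$ is the largest integer for which some nonempty set $A$ has $|P_i\cap A|\ge k$ for all $i\in A$. A *circulation* assigns a flow $\phi_{ij}\ge0$ to each link $j\to i$, $j\in P_i$, with inflow equal to outflow at every variable.

**Lemma 3.**

(a) We have $\kappa=\kappa_n$. Moreover,

$$\kappa=\max_{\phi\ne0}\frac{\sum_{i,j}\phi_{ij}}{\sum_i\max_j\phi_{ij}}, \tag{9}$$

where the maximum is over circulations and is zero if there is no nonzero circulation.

(b) We have $k\le\kappa\le k+\sqrt{kn}$ and $k\le\kappa^{(s)}\le sk/(s-1)$.

(c) Every $b\in\mathbb R^n$ satisfies $\kappa\ge\min_ic_i(b)$. If $b\in[0,h]^n$ and $\|b\|=h>0$, then $\kappa_h\ge\min_{i:b_i>0}c_i(b)$.

**Proof.** (a) If two consecutive sorted entries of $a$ differ by more than 1, lower all entries above the gap until it equals 1. No $c_i$ increases. After doing this for every gap and shifting, $a\in[0,n]^n$.

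The number $\kappa$ is the minimum of $\mu$ subject to $\mu\ge\sum_{j\in P_i}y_{ij}$, $y_{ij}\ge0$ and $y_{ij}\ge1+a_j-a_i$. The dual linear program maximizes $\sum\phi_{ij}$ over circulations with $\phi_{ij}\le\pi_i$, where $\pi$ ranges over probability vectors. This is Eq. (9).

(b) Take a set $A$ attaining the core number. An index minimizing $a_i$ over $A$ has $c_i(a)\ge k$, so $\kappa\ge k$. Taking $b$ to be the indicator of $A$ gives $\kappa^{(s)}\ge k$.

Every nonempty set has a member with at most $k$ parents in that set. Apply this to the support of $b$ in Eq. (8). Each of these parents contributes at most $s/(s-1)$ and the others contribute zero, which bounds $\kappa^{(s)}$.

By repeatedly removing such members, as in Matula and Beck (1983), we can number the variables so that each $i$ has at most $k$ parents $j\ge i$. If $k=0$, take $a_i=i$. Otherwise, take $a_i=\sqrt{i/k}$. For $j<i$ we have $a_i-a_j\ge(i-j)/(2\sqrt{ki})$, so

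$$c_i(a)\le\sum_{l\ge1}\Big(1-\frac l{2\sqrt{ki}}\Big)_++k(1+a_n-a_i)\le\sqrt{ki}+k+\sqrt{kn}-\sqrt{ki}. \tag{10}$$

(c) Given $a$, choose $i$ maximizing $b_i-a_i$. Then $a_j-a_i\ge b_j-b_i$ for all $j$, so $c_i(a)\ge c_i(b)$. In the second case, a maximizer with $b_i>0$ exists: for $a\in[0,h]^n$, the difference is nonpositive where $b_i=0$ and nonnegative where $b_i=h$. □

**Remark 2.** We have $M(\mathbf L,\infty)=1$ exactly when the product of the gains around every cycle is at most 1. Thus $M$ measures, in units of data, how far a process is from the cyclic small-gain condition.

### 4.3. Lower bounds for Lipschitz and smooth models

For these classes, localized functions remove the factor $T$ lost in Eq. (5b). Such functions are a standard tool for sampling lower bounds; see Berner et al. (2023) for ReLU networks. Constructing the plant along the closed-loop trajectory follows Xie and Guo (2000).

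**Lemma 4.** Let $\rho\in[0,1]^n$, and let $A$ be an index set such that $\rho_i\le\bar w$ and $0\in\mathcal H_i$ for $i\notin A$. For $i\in A$, let

$$C_i=\{x:|x_j|<\ell_{ij}\text{ for all }j\in P_i\},\qquad\ell_{ij}>0,$$

and let $\psi_i$ vanish outside $C_i$ and satisfy $\psi_i(0)=\rho_i$. Suppose that $\mathcal H_i$ contains every finite sum $\sum_t\theta_t\psi_i(\cdot-z_t)$ with $|\theta_t|\le1$ and disjoint sets $z_t+C_i$. If

$$n(m+T)<\prod_{j\in P_i}\max\{1,\rho_j/(2\ell_{ij})\}\qquad\text{for all }i\in A, \tag{11}$$

then no scheme with $m$ experiments achieves $(\|\rho\|,T)$.

**Proof.** Call a state *new* if it lies outside $z+2C_i$ for every $i\in A$ and every experimental or earlier closed-loop state $z$. Under the uniform distribution on a translate of $B(\rho)$, the probability of $z+2C_i$ is at most the reciprocal of the product in Eq. (11). By a union bound, every such translate contains a new state at each time $t<T$.

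Answer all experiments with 0 and choose a new $x(0)\in B(\rho)$. Successively choose

$$x_i(t+1)=F_i(x(t),u(t))+\theta_i^t\rho_i,\qquad|\theta_i^t|\le1,$$

so that the state is new if $t+1<T$, and so that $\|x(T)\|\ge\|\rho\|$.

For $i\notin A$, this trajectory is realized by $f_i=0$ and $w_i(t)=\theta_i^t\rho_i$. For $i\in A$, take $w_i=0$ and $f_i=\sum_{t<T}\theta_i^t\psi_i(\cdot-x(t))$. Since the states are new, the sets $x(t)+C_i$ are disjoint and contain no experimental state. Thus $f_i\in\mathcal H_i$, the labels are correct, and $f_i(x(t))=\theta_i^t\rho_i$. □

**Theorem 2.** Let $F$ be arbitrary, and consider schemes with $m$ experiments. In (a) and (b), let $0\le\bar w<\varepsilon\le1$ and $\Gamma=\varepsilon/\bar w$.

(a) A scheme achieving $(\varepsilon,T)$ on $\mathrm{Lip}(\mathbf L)$ satisfies

$$n(m+T)\ge M(\mathbf L/2,\Gamma).$$

This remains true if the plants are restricted to ReLU networks with $O(nT)$ neurons per component.

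(b) Suppose that a measurable randomized scheme gives $\|x(T)\|<\varepsilon/4$ with probability at least $1/2$ for each plant in $\mathrm{Lip}(\mathbf L)$, initial state and noise sequence. Then

$$4nT(m+T)\ge M\Big(\frac{\mathbf L}{2(n+1)^2},\Gamma\Big).$$

(c) There is $\varepsilon_s\in(0,1]$, depending only on $s$, such that a scheme achieving $(\varepsilon_s,T)$ on $\mathcal C^s(G,L)$ satisfies, even without noise,

$$n(m+T)\ge(\varepsilon_sL/2)^{\kappa^{(s)}}.$$

**Proof.** (a) Take $\rho$ from Lemma 2 for the matrix $\mathbf L/2$, and let $A=\{i:\rho_i>\bar w\}$. Put

$$\ell_{ij}=\rho_i/L_{ij},\qquad\psi_i(x)=(\rho_i-d_i(x,0))_+.$$

Each $\psi_i$ is a ReLU network with $O(n)$ neurons. The sums in Lemma 4 satisfy Eq. (2). Indeed, a segment that does not lie within one set $z_t+C_i$ can be split at a point where all summands vanish, and $d_i$ is additive along segments. The product in Eq. (11) equals $M_i(\mathbf L/2,\rho)\ge M(\mathbf L/2,\Gamma)$, so Lemma 4 proves the claim.

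(b) Let $M$ denote the right-hand side; we may assume $M>1$. Take $\rho$ from Lemma 2 for $\mathbf L/(2(n+1)^2)$, and define $A$ as before. Then $P_i\ne\emptyset$ for $i\in A$.

We construct a random plant on $n+1$ shifted grids (cf. Chan, 1998). Let $\zeta(y)=(\min\{1,2y,2(n+1-y)\})_+$ and $\ell_{ij}=2(n+1)\rho_i/L_{ij}$. For $i\in A$, set

$$f_i(x)=\sum_{p=0}^n\sum_{\nu\in\mathbb Z^{P_i}}\xi_{i,p,\nu}\min_{j\in P_i}\zeta\Big(\frac{x_j}{\ell_{ij}}-p-(n+1)\nu_j\Big),$$

where the coefficients are independent and uniform on $[-\rho_i,\rho_i]$. Call the functions multiplying them *tents*. For fixed $p$, the tents are positive on disjoint sets, so the inner sum has Lipschitz constant at most $1/(n+1)$ with respect to $d_i$. Thus Eq. (2) holds.

At every $x$, some tent of $f_i$ equals 1. Indeed, coordinate $j$ rules out $p$ only if $x_j/\ell_{ij}$ is at distance less than $1/2$ from $p+(n+1)\mathbb Z$. Each coordinate therefore rules out at most one of the $n+1$ values.

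For $i\notin A$, let $f_i=0$ and let the $w_i(t)$ be independent and uniform on $[-\rho_i,\rho_i]$. All other noise is zero. Draw $x(0)$ uniformly from $B(\rho)$, and fix the random seed of the scheme.

At each experiment, reveal all coefficients whose tents are nonzero there. Call a closed-loop state $x$ *new* if $d_i(x,z)\ge2(n+1)^2\rho_i$ for all $i\in A$ and all experimental or earlier states $z$. A tent that is nonzero at a new state vanishes at all those $z$, so its coefficient has not been revealed.

At a new $x(t)$, select for each $i\in A$ a tent equal to 1, and first reveal the other coefficients active at $x(t)$. The selected coefficients and $w(t)$ remain independent of everything revealed. Hence $x(t+1)$ is conditionally uniform on a translate of $B(\rho)$. Now reveal the selected coefficients and $w(t)$, and continue.

A uniform point of such a box fails to be new with probability at most $n(m+T)/M$. It has norm less than $\varepsilon/4$ with probability at most $1/4$, because $\|\rho\|=\varepsilon$. Therefore

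$$\mathbb P(\|x(T)\|<\varepsilon/4)\le\frac14+\frac{nT(m+T)}M.$$

Averaging over the seed proves (b).

(c) Fix a smooth function $\chi$ supported in $(-1,1)$, with $|\chi|\le1$ and $\chi(0)=1$. Define $\varepsilon_s^{-1}=\max_{0\le l\le s}\sup|\chi^{(l)}|^s$. We may assume $\varepsilon_sL>2$, and we put $Q=(\varepsilon_sL/2)^{s/(s-1)}$.

By homogeneity, Eq. (8) can be restricted to $\|b\|=1$. Given such a $b$, let $A$ be its support and let $\rho_i=0$ for $i\notin A$. For $i\in A$, set

$$\rho_i=\varepsilon_sQ^{b_i-1},\qquad\ell_{ij}=\frac{Q^{(b_i-1)/s}}L,\qquad\psi_i(x)=\rho_i\prod_{j\in P_i}\chi(x_j/\ell_{ij}).$$

For $|\alpha|\le s$,

$$|\partial^\alpha\psi_i|\le L^{|\alpha|}Q^{(b_i-1)(1-|\alpha|/s)}\le L^{|\alpha|},$$

so the sums in Lemma 4 belong to the class. For $j\in P_i\cap A$ we have $\rho_j/(2\ell_{ij})=Q^{b_j-b_i/s}$. The product in Eq. (11) is therefore $Q^{\sum_{j\in P_i}(b_j-b_i/s)_+}$. Apply Lemma 4 and take the supremum over $b$. □

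## 5. RNN-based model predictive control

### 5.1. Lyapunov-based MPC with Lipschitz models

Let Assumption 1 hold, put $\gamma=(1-\lambda)/4$, and fix an integer $K\ge1$. Write $V_K(x)=\max\{V(x),2^{-K}\}$. For any stage cost $L_c$ and horizon $H\ge1$, consider the following LMPC, which applies $\tilde u(0)$ at time $t$:

$$\min_{\tilde u(0),\dots,\tilde u(H-1)\in U}\ \sum_{l=0}^{H-1}L_c(\tilde x(l+1),\tilde u(l)) \tag{12a}$$

$$\text{s.t.}\quad\tilde x(l+1)=F(\tilde x(l),\tilde u(l))+\hat f(\tilde x(l)),\qquad\tilde x(0)=x(t), \tag{12b}$$

$$V(\tilde x(1))\le(\lambda+\gamma)V_K(x(t))+2\bar w. \tag{12c}$$

The training states are drawn independently. For each one, choose $l$ uniformly from $\{0,\dots,K-1\}$, and then choose the state uniformly from $B(2^{-l}r)$.

**Lemma 5.** Let $\bar M=\max_iM_i(16\mathbf L/\gamma,r)$ and $\delta\in(0,1)$, and suppose that

$$m\ge K\bar M\ln(nK\bar M/\delta). \tag{13}$$

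With probability at least $1-\delta$ over the training states, the following holds for every $f\in\mathrm{Lip}(\mathbf L)$, every noise realization and every fitting model:

$$V(f(x)-\hat f(x))\le\gamma V_K(x)+2\bar w\qquad\text{for all }x\in\Omega_1. \tag{14}$$

**Proof.** For each $i$ and $l$, divide $B(2^{-l}r)$ into cells by cutting each side $j\in P_i$ into $\lceil8L_{ij}r_j/(\gamma r_i)\rceil$ equal parts. Since $\lceil y\rceil\le\max\{1,2y\}$ for $y>0$, there are at most $\bar M$ cells. Each has sampling probability at least $1/(K\bar M)$ and $d_i$-diameter at most $\gamma2^{-l-2}r_i$. The probability that any cell is empty is at most $nK\bar Me^{-m/(K\bar M)}\le\delta$.

Suppose that no cell is empty. Given $x\in\Omega_1$, choose $l\in\{0,\dots,K-1\}$ with $2^{-l-1}\le V_K(x)\le2^{-l}$. For each $i$, take a training state $z$ in the cell containing $x$. Then

$$|f_i(x)-\hat f_i(x)|\le2d_i(x,z)+2\bar w\le\gamma V_K(x)r_i+2\bar w.$$

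Dividing by $r_i\ge1$ gives Eq. (14). □

**Theorem 3.** Let $f\in\mathrm{Lip}(\mathbf L)$ satisfy Assumption 1. Suppose that Eq. (13) holds and $5\bar w\le\gamma2^{-K}$. On the event of Lemma 5, the LMPC is feasible at all times for every fitting model, and any feasible choices give

$$V(x(t))\le\max\{(1-\gamma)^t,2^{-K}\}\qquad\text{for all }t\ge0.$$

**Proof.** We have $x(0)\in\Omega_1$. If $x(t)\in\Omega_1$, the input supplied by Assumption 1 satisfies Eq. (12c), by Eq. (14). For any feasible input, a second use of Eq. (14) gives

$$V(x(t+1))\le(\lambda+2\gamma)V_K(x(t))+5\bar w\le(1-\gamma)V_K(x(t)).$$

Thus the state remains in $\Omega_1$, and the bound follows by induction. □

Under full actuation we may take $\gamma=1/4$ and optimize $r$, which matches Theorem 2.

**Corollary 1.** Let the process be fully actuated.

(a) Let $0<\bar w\le1/40$ and $1<\Gamma\le1/\bar w$. Put $K=\lfloor\log_2(1/(20\bar w))\rfloor$ and $\bar M=M(64\mathbf L,\Gamma)$. On $\mathrm{Lip}(\mathbf L)$, the sample size in Eq. (13) suffices to achieve $(40\Gamma\bar w,T)$ for all $T\ge3K$. Achieving $(\Gamma\bar w,T)$ requires $n(m+T)\ge M(\mathbf L/2,\Gamma)$.

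(b) Let $\bar w=0$, $L>2$ and $0<\varepsilon\le1$. Put $K=1+\lceil\log_2((64L)^n/\varepsilon)\rceil$. For $T\ge3K$, the least number $m^*$ of experiments with which $(\varepsilon,T)$ can be achieved on $\mathrm{Lip}(G,L)$ satisfies

$$\frac{(L/2)^\kappa}n-T\ \le\ m^*\ \le\ \Big\lceil K(64L)^\kappa\ln\big(2nK(64L)^\kappa\big)\Big\rceil. \tag{15}$$

**Proof.** The lower bounds are Theorem 2(a). For the upper bounds, choose $r$ attaining $M(64\mathbf L,\Gamma)$. Since $(3/4)^3<1/2$, Theorem 3 gives $\|x(t)\|\le\Gamma2^{-K}$ for $t\ge3K$. In (a), $20\bar w\le2^{-K}<40\bar w$. In (b), take $\Gamma=(64L)^n$ and $\delta=1/2$, and use $\kappa_n=\kappa$. □

**Remark 3.** The transient state can be as large as $\Gamma$, which is exponential in $n$ in part (b). Part (a) quantifies the additional data needed when the amplification of disturbances must be smaller.

### 5.2. Predictive control with smooth models

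For smooth plants, polynomially small noise is enough, and the state remains within three times the initial bound.

**Theorem 4.** Let the process be fully actuated, with class $\mathcal C^s(G,L)$. Put

$$D=(8sn)^s,\qquad\eta=(16sn^2L)^{-s/(s-1)},\qquad N=\lceil n\log_2(3/\eta)\rceil,$$

and suppose that $\bar w\le\eta/D$. There is a fixed set of at most

$$N(2n)^s(48sn^2L)^{\kappa^{(s)}}$$

experiments such that the cancelling controller of every fitting model gives $\|x(t)\|\le3$ for all $t$, and $\|x(t)\|\le\eta$ for $t\ge nN$.

**Proof.** *Error on one cube.* Let $g=f_i-\hat f_i$. In a cube with center $z$ and half-side $\ell$, perform experiments at the points $z+\ell\alpha/s$, where $\alpha$ ranges over multi-indices with $|\alpha|<s$. There are at most $(2n)^{s-1}$ such points.

The Taylor polynomial $p$ of $g$ at $z$, of degree $s-1$, satisfies $|g-p|\le2(nL\ell)^s$ on the cube. Hence $|p|\le e_0:=2\bar w+2(nL\ell)^s$ at the experimental points. Newton's formula, with forward differences of step $\ell/s$, reads

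$$p(z+\ell y/s)=\sum_{|\alpha|<s}\Delta^\alpha p(z)\prod_j\binom{y_j}{\alpha_j}.$$

For $\|y\|\le s$, each term has magnitude at most $2^{s-1}(2s)^{s-1}e_0$. Thus $|p|\le(8sn)^{s-1}e_0$, and throughout the cube

$$|g|+\bar w\le\tfrac12D\big(\bar w+(nL\ell)^s\big).$$

Let $Q=3/\eta$, and note that $D(2nL\eta)^s=\eta$. For $\beta\in[0,1]$, the choice $\ell=2\eta Q^{\beta/s}$ therefore gives

$$|f_i-\hat f_i|+\bar w\le\eta Q^\beta. \tag{16}$$

*Error on a box.* Since $g$ depends only on the parents of $i$, Eq. (16) can be secured throughout $B(\eta Q^b)$ with

$$\prod_{j\in P_i}\big\lceil Q^{b_j-\beta/s}/2\big\rceil\le Q^{\sum_{j\in P_i}(b_j-\beta/s)_+} \tag{17}$$

cubes.

*A shrinking sequence of boxes.* Start with $b(0)=\mathbf 1$. While $b(t)\ne0$, Eq. (8) supplies an index $i$ such that $b_i(t)>0$ and

$$\sum_{j\in P_i}\big(b_j(t)-b_i(t)/s\big)_+\le\frac{s-1}s\kappa^{(s)}.$$

Obtain $b(t+1)$ by lowering this coordinate by $1/N$. Add the experiments that secure Eq. (16) on $B_t=B(\eta Q^{b(t)})$ with $\beta=b_i(t+1)$. By Eq. (17), the number of cubes needed is at most

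$$Q^{(s-1)\kappa^{(s)}/s+n/N}\le2(48sn^2L)^{\kappa^{(s)}}.$$

After $nN$ steps we reach $b=0$, and we keep $b(t)=0$ thereafter. This gives the stated number of experiments.

For every $i$ and $t$, we now have $|f_i-\hat f_i|+\bar w\le\eta Q^{b_i(t+1)}$ on $B_t$. If $b_i(t+1)=1$, the right-hand side is 3, and the bound follows from $|f_i|,|\hat f_i|,\bar w\le1$. Otherwise it follows from the last step at which $b_i$ was lowered, because the boxes are nested. By Eq. (3), $x(t)\in B_t$ for all $t$. □

Together with Theorem 2(c), this shows that $\kappa^{(s)}$ is the exact exponent of $L$ for a fixed flowsheet, small noise, and settling times of order $\log L$.

## 6. Application

### 6.1. Units in series with recycle

Consider $n$ scalar units in series. Within one sampling period, each unit can be affected by all upstream units, which is the pattern used for two reactors by Alhajeri et al. (2023). Suppose also that the last $\tau$ units are recycled to the feed and can thereby affect every unit. The flowsheet $G_\tau$ has

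$$P_i=\{1,\dots,i\}\cup\{n-\tau+1,\dots,n\},\qquad0\le\tau<n.$$

For every $\tau$, the last unit reads all $n$ variables, so its prediction problem is identical to that of a fully-connected model. In particular, with fewer than $L^n$ experiments, some point of $B(\mathbf 1)$ is at distance at least $1/L$ from all of them. Hence $E_n(m,\mathbf 1)\ge1$ for the Lipschitz class. The control problems are nevertheless very different.

**Theorem 5.** The exponents are as given in Table 1. Moreover, for $G_0$ and every $0<h<\infty$,

$$\frac n{2h+2}\le\kappa_h\le1+\frac n{2h}, \tag{18}$$

whereas the fully-connected flowsheet has $\kappa_h=n$.

**Table 1 – Exponents of the data requirement.**

| Flowsheet | Lipschitz exponent $\kappa$ | Smooth exponent $\kappa^{(s)}$ |
|---|---|---|
| Series, no recycle | $1$ | $1$ |
| Series, $\tau\ge1$ recycled units | between $\sqrt{\tau n}-\tau/3$ and $\sqrt{\tau n}+\tau+1$ | between $\tau+1$ and $\frac s{s-1}(\tau+1)$ |
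| Fully connected | $n$ | $n$ |

**Proof.** The core number of $G_\tau$ is $\tau+1$. The first member of any set has at most that many parents in the set, and the last $\tau+1$ variables attain this value. The fully-connected flowsheet has core number $n$. Lemma 3(b) now gives the lower bounds in the first and third rows, and the smooth entry in the second.

For $G_0$, take $a_i=i$ in Eq. (7), and take the first index in the support of $b$ in Eq. (8). Both give the upper bound 1. For the fully-connected flowsheet, take $a=0$ and an index maximizing $b_i$. Both give the upper bound $n$, and $a=0$ is admissible for every $h$.

For $\tau\ge1$, let $a_i=\sqrt{i/\tau}$. As in Eq. (10), the parents $j<i$ contribute at most $\sqrt{\tau i}$ to $c_i(a)$, and the parents $j>i$ contribute at most $\tau+\sqrt{\tau n}-\sqrt{\tau i}$. The variable itself contributes 1. This proves the upper bound.

The same vector gives the lower bound. We have

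$$\sum_{j\le i}(1+a_j-a_i)_+\ge\int_0^i\big(1+\sqrt{y/\tau}-a_i\big)_+dy\ge2\tau\int_0^1(1-z)(a_i-z)\,dz=\sqrt{\tau i}-\frac\tau3.$$

Here we substituted $z=a_i-\sqrt{y/\tau}$. When $a_i<1$, extending the integral to 1 adds a nonpositive term.

Each recycled unit $j$ has $1+a_j\ge a_n$. For $i\le n-\tau$, these units therefore add at least $\sqrt{\tau n}-\sqrt{\tau i}$. For $i>n-\tau$, all variables are parents, so $c_i(a)\ge c_n(a)$. In either case $c_i(a)\ge\sqrt{\tau n}-\tau/3$, and Lemma 3(c) applies.

For Eq. (18), the choice $a_i=hi/n$ gives $c_i(a)\le1+n/(2h)$. Conversely, put $p=n/(h+1)$ and $b_i=(i/p-1)_+$, so that $\|b\|=h$. If $b_i>0$, then $i>p$ and

$$c_i(b)\ge\sum_{l=0}^{i-1}(1-l/p)_+\ge p/2.$$

Lemma 3(c) completes the proof. □

Now fix $L>2$ and $\varepsilon$ in Corollary 1(b), and take $T=3K=O(n)$. Units in series need polynomially many experiments, a single recycled unit raises the requirement to $e^{\Theta(\sqrt n)}$, and full connectivity raises it to $e^{\Theta(n)}$. The first statement is a quantitative counterpart of unit-by-unit stabilization of cascades (Seibert and Suárez, 1990).

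By Eq. (18), the polynomial bound for Lipschitz plants requires the noise to be very small relative to the tolerance. For smooth plants, Theorem 4 gives a polynomial bound with only polynomially small noise, for any fixed number of recycled units.

**Remark 4.** If each unit has $d$ fully coupled states, and each link couples all states of the two units, then $\kappa_h$ is multiplied by $d$. Indeed, $\max_ic_i$ is convex and invariant under permutations within units, so it has a minimizer that is constant on each unit.

### 6.2. Two models of the same process

Finally, we compare the two architectures on the same plant and the same data. Take a fully actuated, noise-free plant with $f\in\mathrm{Lip}(G_0,L/2)$, where $L>2$. The cancelling controller is feasible for Eq. (12). Hence, with polynomially many experiments, it achieves the tolerance of Corollary 1(b) for *every* fitting model in $\mathrm{Lip}(G_0,L)$. No such guarantee holds for dense models.

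**Proposition 1.** For this plant, fix any $m$ training states, any test distribution, and $p\in(0,1)$. Suppose that $2(m+1/p)<(L/2)^n$. Then there is a fully-connected model of gain $L$ that:

- has zero training error;
- equals $f$ outside a set of test probability at most $p$;
- gives, under the cancelling controller, a steady state $x^*$ with $1/2\le\|x^*\|\le1$.

The model is a ReLU network whenever $f$ is.

**Proof.** Draw $x^*$ uniformly from $B(\mathbf 1)$, and set

$$\hat f(x)=f(x)-x^*\big(1-L\|x-x^*\|/2\big)_+.$$

This model has gain at most $L$, and $x^*$ is a fixed point of Eq. (3).

At any given state, $\hat f$ differs from $f$ with probability at most $(2/L)^n$. Thus it has nonzero training error with probability at most $m(2/L)^n$. By Markov's inequality, it violates the test condition with probability at most $(2/L)^n/p$. Finally, $\mathbb P(\|x^*\|<1/2)\le1/2$. The three probabilities sum to less than 1, so a suitable $x^*$ exists. □

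## 7. Conclusion

For fully actuated discrete-time processes with additive uncertainty, we determined how the flowsheet sets the exponent of the data needed for stabilization. For Lipschitz models without noise, the exponent is the recycle number of Eq. (9), and Eq. (6) accounts for noise and unequal gains. For smooth models with small noise, it is given by Eq. (8) and lies within a factor $s/(s-1)$ of the core number. Partial connectivity can therefore save exponentially many experiments, even when it leaves the hardest prediction problem unchanged.

Several questions remain open. The upper and lower bounds have the same exponent but different bases. For randomized schemes, the lower bound covers only Lipschitz models and loses a further factor of $T$. For underactuated or input-constrained processes, the lower bounds remain valid and Theorem 3 applies under Assumption 1, but the two need not match. Continuous-time uncertainty, unknown input dependence and unmeasured states are not treated.
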